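\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ma}{\mathsf a}
\newcommand{\mb}{\mathsf b}
\title{Undamped Traveling Waves in a Planar Stochastic Neural Network\\ with Isotropic Finite-Range Connections and Synaptic Depression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
Mean field theory predicts that synaptic depression can set the activity of a symmetrically connected network in motion. We ask whether this motion can survive noise forever when each neuron has finitely many connections. We consider identical stochastic binary neurons on the square lattice, updated in parallel, with a common constant input and finite-range weights that depend only on Euclidean distance. For every depression fraction $0<U<1$ and recovery time $\tau>1$, we construct such a network that sustains a periodic traveling wave at all sufficiently low noise levels $1/\beta$. If the network starts on the wave, each neuron disagrees with the wave with probability at most $e^{-c\beta}$, uniformly in time. This persists under small perturbations of the parameters. On a torus of $N$ neurons that fits the wave, the phase is kept for a time exponential in $\sqrt N$. Without depression, no symmetric finite-range network can sustain such a wave. Our weights take three nonzero values at specially chosen distances and do not form a smooth Mexican hat. Isotropy prevents a direct use of Toom's stability theorem, so we prove a version of it that can be iterated.

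\section{Introduction}
A cortical synapse that has just been used transmits less effectively until it recovers \cite{Abbott,Tsodyks}. This short-term depression changes what a network can do collectively. Igarashi, Oizumi and Okada \cite{Igarashi} derived mean field equations for $N$ stochastic binary neurons with depressing synapses and weights of order $1/N$. On a ring with distance-dependent weights they found several oscillatory states, among them a rotating bump, or traveling wave. Such waves also occur in deterministic rate models \cite{York,Kilpatrick}, where their existence has been proved in some regimes \cite{Faye}. For recent mathematical work on large spiking networks with short-term plasticity, see \cite{Cormier}.

In these descriptions the noise is averaged away before the long-time behavior is examined. Suppose instead that the range of the connections and the noise level stay fixed as the network grows. Droplets with the wrong phase or the wrong direction of motion then appear in all sizes. The wave is a true macroscopic state only if the network removes them.

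There are reasons to doubt that it can. Bennett {\it et al.}\ \cite{Bennett} argued that uniform oscillations of period greater than two are generically only metastable under noisy isotropic short-range rules. The standard remedies are the error-correcting automata of Toom \cite{Toom} and G\'acs \cite{Gacs}, which also underlie the driven time crystals of Zhuang {\it et al.}\ \cite{Zhuang}. These rules distinguish directions in space. Toom's proof, in particular, needs the correct phase to advance across certain straight boundaries whatever lies beyond them. With distance-dependent weights this fails: where a wave meets its mirror image, symmetry prevents either from displacing the other. Oscillations have been proved for a nearest-neighbor Ising chain with dissipation \cite{Cerf}, but in a limit in which the temperature tends to zero as the chain grows.

We show that synaptic depression can nevertheless produce an undamped wave. We place the neurons of \cite{Igarashi} on $\Z^2$ and give them a common constant input. For any $0<U<1$ and $\tau>1$, we construct finite-range weights, depending only on Euclidean distance, for which a traveling wave keeps its shape, direction and phase forever at low noise (Theorem \ref{thm}). Thus the neurons need no assigned roles and the weights need no preferred direction. We know of no earlier proof of an undamped oscillation of period greater than two, at a fixed noise level, for identical neurons with distance-dependent finite-range weights.

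The wave is a chain of synchronously firing groups, as in a synfire chain \cite{Abeles}. Unequal weights make one link of the chain act in a single direction, a device familiar from symmetric threshold circuits \cite{Orponen}. Depression stops the other link from reverberating, much as refractoriness does in excitable media \cite{Greenberg}. Two further steps deal with isotropy. First, we choose the distances so that inhibition forces all self-sustaining activity to consist of shifted, rotated or reflected pieces of the wave. Second, we show that wrong pieces die out by themselves, after which the correct wave fills the holes. Destruction followed by rebuilding is also a principle of G\'acs's construction \cite{Gacs}. Here we analyze it by iterating Toom's lemma.

Section \ref{sec:droplet} develops this iteration. Section \ref{sec:static} treats the simpler network with nondepressed synapses, and \S\ref{sec:wave} constructs the wave and proves its stability. The distances are chosen in the Appendix.

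\section{Model}
Neuron $i\in\Z^2$ has a firing state $s_i(t)\in\{0,1\}$ and a synaptic variable $x_i(t)$. Given the present state, all neurons are updated independently and in parallel:
\begin{align}
\Prob[s_i(t+1)=1]&=\tfrac12\bigl(1+\tanh\beta h_i(t)\bigr),\label{update}\\
h_i(t)&=\sum_{j\ne i}J_{ij}\bigl(2x_j(t)s_j(t)-1\bigr)+I,\\
x_i(t+1)&=x_i(t)+\frac{1-x_i(t)}{\tau}-Ux_i(t)s_i(t).\label{syn}
\end{align}
This is the model of \cite{Igarashi} with a constant input $I$ added. We take $J_{ij}=\frac12w(\|i-j\|)$, where $\|\cdot\|$ is the Euclidean norm, $w(0)=0$, and $w$ has bounded support. In terms of the output $y_j=x_js_j$ and the threshold $\theta=\sum_jJ_{ij}-I$,
\[
h_i(t)=u_i(t)-\theta,\qquad u_i(t)=\sum_jw(\|i-j\|)\,y_j(t).
\]
We write $m_i(t)=\Prob[s_i(t)=1]$, and call $(i,t)$ a \emph{spike} if $s_i(t)=1$.

Except in \S\ref{sec:static}, we assume $0<U<1$ and $\tau>1$, and put
\[
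\lambda=1-\frac1\tau,\qquad \delta=\frac{\lambda U}{8}\in\Bigl(0,\frac18\Bigr),\qquad x_*=\min\Bigl(\frac1\tau,1-U\Bigr).
\]
The right side of eq.~(\ref{syn}) is a convex combination of $1/\tau$ and $1-Us_i(t)$. We therefore take $x_i\in[x_*,1]$ throughout. Eq.~(\ref{syn}) can also be written
\begin{equation}
1-x_i(t+1)=\lambda\bigl(1-x_i(t)\bigr)+Uy_i(t).\label{deficit}
\end{equation}
It follows that $x_i(t+2)\le1-\lambda Uy_i(t)$, and hence
\begin{equation}
y_i(t)+y_i(t+2)\le2-8\delta.\label{depress}
\end{equation}
This inequality is the only property of depression that the wave relies on.

\section{Droplet theory}\label{sec:droplet}
In this section $\Z^3$ is space-time, with time as the last coordinate. Connectedness and distance refer to its nearest-neighbor graph.

\subsection{Points explained by faults}
Let $F\subset\Z^3$ be a set of \emph{faults}. For $C\ge1$, let $F^{(C)}$ be the union of all finite connected sets $G$ such that
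\[
|G|\le C\,|G\cap F|.
\]
We call such a $G$ a \emph{witness} for each of its points. Clearly $F\subset F^{(C)}$. Attaching a path to a witness shows that
\begin{equation}
\text{every point within distance $r$ of $F^{(C)}$ lies in $F^{(C+r)}$.}\label{near}
\end{equation}

\begin{lemma}\label{lem:count}
Let $v\in\Z^3$, and suppose that $\eta=72\,\varepsilon^{1/(2C)}\le e^{-16}$.
\begin{enumerate}
\item[(a)] If points belong to $F$ independently, each with probability at most $\varepsilon$, then $\Prob[v\in F^{(C)}]\le2\eta$.
\item[(b)] If $F$ is the spatially periodic extension of such a random subset of $(\Z/\ell\Z)^2\times\{1,\dots,t\}$, with $\ell\ge4$, then $\Prob[v\in F^{(C)}]\le2\eta+te^{-\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $36^k$ connected sets of size $k$ contain a given point. If faults in such a set are independent, it contains at least $k/(2C)$ faults with probability at most $2^k\varepsilon^{k/(2C)}$. Summing $\eta^k$ over $k\ge1$ proves (a).

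In (b), a witness with at most $\ell$ points projects injectively to the torus, so the same bound applies to it. Let $G$ be a larger witness and $k_0=\lfloor\ell/4\rfloor$. Split a spanning tree of $G$ into edge-disjoint subtrees with between $k_0$ and $3k_0$ edges. This is done by repeatedly cutting off branches, with between $k_0$ and $2k_0$ edges in total, at a deepest vertex that has at least $k_0$ edges below it.

The subtrees have between $\ell/4$ and $\ell$ vertices each, and at most $2|G|$ in total. So in one of them the fraction of faults is at least $1/(2C)$. Up to periodicity, one of its faults has $\ell^2t$ possible positions. The probability that such a subtree exists is at most $2\ell^2t\,\eta^{\ell/4}\le te^{-\ell}$.
\end{proof}

\subsection{Stability analysis}
Fix linearly independent vectors $f_1,f_2,f_3\in\Z^3$ with positive time coordinates. The \emph{predecessors} of $v$ are $v-f_1$, $v-f_2$ and $v-f_3$. We use the combinatorial core of Toom's theorem \cite{Toom}, in the form of the explanation tree lemma \cite{Berman,GacsToom}. The statement below is the usual one for the north-east-center majority rule, after a linear change of coordinates.

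\begin{lemma}[Toom]\label{lem:toom}
There is an absolute constant $c_0$ with the following property. Let $Y\subset X\subset\Z^3$ be finite, and let every point of $X\setminus Y$ have at least two predecessors in $X$. Then every point of $X$ is a vertex of a tree whose edges have the form $\pm f_k$ or $f_k-f_l$, and whose vertex set $V$ satisfies $|V|\le c_0|V\cap Y|$.
\end{lemma}

We will need to treat the droplets of one process as the faults of another. A droplet of diameter $r$ may contain of order $r^3$ points and yet be caused by only of order $r$ faults, so its points cannot be counted as separate faults. The next lemma resolves this by replacing each droplet with three edges of a cube.

\begin{lemma}\label{lem:iterate}
Let the time coordinate be bounded below on $X\subset\Z^3$. Suppose that every point of $X\setminus F^{(C)}$ has at least two predecessors in $X$. Then $X\subset F^{(C')}$, where $C'$ depends only on $C,f_1,f_2,f_3$.
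\end{lemma}
\begin{proof}
Fix $v_0\in X$. Let $X_0$ be the finite set of points of $X$ of the form $v_0-\sum_kn_kf_k$ with integers $n_k\ge0$. Choose a witness $G_v$ for each $v\in X_0\cap F^{(C)}$. Go through these witnesses in order of decreasing size, and keep each one that is disjoint from those already kept. Denote the kept witnesses by $G_j=G_{v_j}$, $j\ge1$.

Each $G_v$ meets some $G_j$ with $|G_j|\ge|G_v|$, so $v$ is within distance $2|G_j|$ of $v_j$. Also $v-v_j$ is an integer combination of the $f_k$. Thus, for an integer $c_1$ depending only on the $f_k$, the cubes
\[
D_j=\Bigl\{v_j+\sum_kn_kf_k:\ n_k\in\Z,\ |n_k|\le r_j\Bigr\},\qquad r_j=c_1|G_j|,
\]
cover $X_0\cap F^{(C)}$. Let $Y_j$ consist of the points of $D_j$ at which at least two of the $n_k$ equal $-r_j$. Then $|Y_j|=6r_j+1$, and every point of $D_j\setminus Y_j$ has at least two predecessors in $D_j$.

Lemma \ref{lem:toom} therefore applies to $X_0\cup\bigcup_jD_j$ with $Y=\bigcup_jY_j$. It gives a tree through $v_0$ with
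\[
|V|\le c_0\sum_{j\in\mathcal J}(6r_j+1),\qquad \mathcal J=\{j:V\cap Y_j\ne\emptyset\}.
\]
Replace each edge of this tree by a shortest lattice path. For each $j\in\mathcal J$, add $G_j$ and a path of length $O(r_j)$ from $V$ to $v_j$. We obtain a connected set $G\ni v_0$ with
\[
|G|\le c_2\sum_{j\in\mathcal J}|G_j|\le c_2C\sum_{j\in\mathcal J}|G_j\cap F|\le c_2C\,|G\cap F|,
\]
where $c_2$ depends only on the $f_k$. The last inequality holds because the $G_j$ are disjoint.
\end{proof}

\section{Network with nondepressed synapses}\label{sec:static}
We first consider $U=0$ and $x_i\equiv1$. Without noise, a finite symmetric network has cycles of length at most two \cite{Goles}. With noise it is reversible \cite{Peretto}, and the standard free energy argument (see \cite{DaiPra}) gives the following counterpart. We include it for comparison with our main result.

\begin{proposition}\label{prop:static}
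Let $h_i=\sum_jw_{ij}s_j-\theta$, where $w_{ij}=w_{ji}$ has finite range and $\sum_j|w_{ij}|\le W$. For every initial distribution, every $0<\beta<\infty$ and every $t_0$,
\begin{equation}
\limsup_{\Lambda\uparrow\Z^2}\frac1{|\Lambda|}\sum_{i\in\Lambda}\sum_{t=0}^{t_0}\bigl(m_i(t+2)-m_i(t)\bigr)^2\le\frac{\log2}2+\beta(W+|\theta|),\label{static}
\end{equation}
where $\Lambda$ runs through centered squares.
\end{proposition}
\begin{proof}
Delete the neurons outside $\Lambda$. Up to time $t_0+2$, this changes $m_i(t)$ only within a bounded distance of the boundary. It thus suffices to prove the bound for the finite network. Its transition matrix $\mathcal K$ is reversible with respect to
\[
\pi(s)\propto e^{-2\beta\theta\sum_is_i}\prod_i\bigl(1+e^{2\beta h_i(s)}\bigr),
\]
because $\pi(s)\mathcal K(s,s')\propto\exp\{2\beta(\sum_{i,j}s_i'w_{ij}s_j-\theta\sum_i(s_i+s_i'))\}$.

Let $\mu_t$ be the law of $s(t)$ and $H_t\ge0$ its relative entropy with respect to $\pi$. Then $H_0\le\max_s\log(1/\pi(s))\le|\Lambda|(\log2+2\beta(W+|\theta|))$. By reversibility,
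\[
H_t-H_{t+1}=\sum_{s,s'}\mu_t(s)\mathcal K(s,s')\log\frac{\mu_t(s)\mathcal K(s,s')}{\mu_{t+1}(s')\mathcal K(s',s)}.
\]
This is the mean relative entropy of the law of $s(t)$ with respect to that of $s(t+2)$, both conditioned on $s(t+1)$. The second law is a product measure, so the relative entropy is at least the sum of the single-neuron relative entropies. Pinsker's and Jensen's inequalities give $H_t-H_{t+1}\ge2\sum_i(m_i(t+2)-m_i(t))^2$. Now sum over $t$.
\end{proof}

Suppose a network followed a pattern that is periodic in space and has least temporal period greater than two, with all error probabilities at most $1/3$. The left side of eq.~(\ref{static}) would then grow linearly in $t_0$. Hence this is impossible without depression.

\section{Network with distance-dependent connectivity}\label{sec:wave}

\subsection{Connections and traveling wave solution}
Fix integers $n\ge12/\delta$ and $P\ge3$ with $\lambda^P\le\delta$. Let $\Sigma$ be the group of the eight rotations and reflections of $\Z^2$ that fix the origin. The construction uses disjoint sets $A,B\subset\Z^2$ with $|A|=n$ and $|B|=8$, and three noncollinear points $q_1,q_2,q_3\in\Z^2$. Put
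\begin{gather*}
Q=\{0,q_1,q_2,q_3\},\qquad \Gamma_\nu=\nu q_1+\Z(q_2-q_1)+\Z(q_3-q_1)\quad(\nu\in\Z),\\
Z=B-A+(\Gamma_{-1}\cup\Gamma_0\cup\Gamma_1),\qquad \|Z\|=\{\|z\|:z\in Z\}.
\end{gather*}
Note that $\Gamma_\nu+q_k=\Gamma_{\nu+1}$ for $k=1,2,3$. Below, $a,b,q,\sigma$ denote elements of $A,B,Q,\Sigma$ respectively.

\begin{lemma}\label{lem:geom}
These data can be chosen so that the following hold.
\begin{enumerate}
\item[(G1)] The $32n$ numbers $\|b-a+q\|^2$ are distinct odd primes.
\item[(G2)] The sets $\Gamma_\nu+d$, for $0\le\nu\le P$ and $d\in A\cup B$, are pairwise disjoint.
\item[(G3)] Let $e_l=\sigma_l(b_l-a_l+q^{(l)})$ for $l=1,2,3$, and suppose that $\|e_1+e_2+e_3\|\in\|Z\|\cup\{0\}$. Then $(\sigma_l,a_l)=(-\sigma_{l'},a_{l'})$ for some $l\ne l'$. Likewise, $(\sigma_l,b_l)=(-\sigma_{l'},b_{l'})$ for some, possibly different, pair $l\ne l'$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. With $R=3\max\|b-a+q\|$, we define the network by
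\begin{equation}
\theta=1-2\delta,\qquad
w(r)=\begin{cases}
1/8,& r=\|b-a\|,\\
1/(2n),& r=\|b-a+q_k\|,\ k=1,2,3,\\
-(8n+96)/x_*,& 0<r\le R,\ r\notin\|Z\|,\\
0,&\text{otherwise.}
\end{cases}\label{weights}
\end{equation}
A neuron is thus excited from finitely many circles inside an inhibitory disk.

A prime is a sum of two squares in at most one way, up to order and signs. By (G1), the offsets with positive weight are therefore exactly the vectors $e=\sigma(b-a+q)$, and $e$ determines $(\sigma,a,b,q)$. Let $E=-E$ be the set of these offsets. Their total weight is $8n+96$. Consequently, a single firing neuron at an inhibitory distance from $i$ makes $u_i\le0$.

In the wave, the set of neurons that fire at time $t\in\Z$ is $S(t)$, where
\begin{equation}
S(2\nu)=(\Gamma_\nu\cup\Gamma_{\nu-1})+B,\qquad S(2\nu+1)=\Gamma_\nu+A.\label{wave}
\end{equation}
For $p\in\Gamma_\nu$, the small group $p+B$ triggers the large group $p+A$. The large group makes $p+B$ fire again, and helps to trigger the three groups $p+q_k+B$.

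Let $s^*_i(t)$ be the indicator of $i\in S(t)$. Let $x^*$ be the solution of eq.~(\ref{syn}) driven by $s^*$ for all $t\in\Z$, with values in $[x_*,1]$. It exists and is unique because eq.~(\ref{syn}) is a contraction in $x_i$.

We have $S(t+2)=S(t)+q_1$. Since $\Gamma_0$ has finite index in $\Z^2$, the wave is periodic in space and time. Property (G2) gives the following resting period:
\begin{equation}
\begin{array}{l}
\text{$\Gamma_\nu+B$ is disjoint from $S(t)$ for $2\nu-P\le t<2\nu$,}\\
\text{$\Gamma_\nu+A$ is disjoint from $S(t)$ for $2\nu+1-P\le t<2\nu+1$.}
\end{array}\label{rest}
\end{equation}
In particular, the least temporal period exceeds $P$.

A spike $(i,t)$ is \emph{stray} if $i\notin S(t)$. From now on, ``near'' means within a space-time distance that depends only on $A,B,Q,P$. This distance may increase from one statement to the next.

\begin{lemma}\label{lem:forward}
Consider any history $(s,x)$ obeying eq.~(\ref{syn}). Let $p\in\Gamma_\nu$, and suppose that there is no stray spike near $(p,2\nu)$.
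\begin{enumerate}
\item[(a)] If all of $p+B$ fires at time $2\nu$, then $u_i(2\nu)\ge1-\delta$ for $i\in p+A$.
\item[(b)] If all of $p+A$ fires at time $2\nu+1$, then $u_i(2\nu+1)\ge1-\delta$ for $i\in p+B$.
\item[(c)] If all of $p-q_k+A$ fires at time $2\nu-1$ for two values of $k$, then $u_i(2\nu-1)\ge1-\delta$ for $i\in p+B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every distance between a point of $S(t)$ and a point of $S(t+1)$ lies in $\|Z\|$, so the inputs in question have no negative terms. By eq.~(\ref{rest}), each neuron assumed to fire was silent during the preceding $P$ steps. By eq.~(\ref{deficit}), its output is at least $1-\lambda^P\ge1-\delta$. The weights from these neurons sum to $1$, $n/8$ and $1$ in the three cases.
\end{proof}

\subsection{Stability analysis}
We allow an extra term $\zeta_i(t)$ in $h_i(t)$, subject only to $|\zeta_i(t)|\le\delta/2$. It may depend on the history of the network. Let $\xi_i(t)$ be independent, with distribution function $(1+\tanh\xi)/2$. We realize eq.~(\ref{update}) by setting $s_i(t)=1$ exactly when $\beta h_i(t-1)>\xi_i(t)$. The set of faults is
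\[
F=\{(i,t):\ t\ge1,\ |\xi_i(t)|\ge\beta\delta/2\}.
\]
Points belong to $F$ independently, with probability at most $2e^{-\beta\delta}$.

We start the network on the wave by setting $(s,x)=(s^*,x^*)$ for $t\le0$. At every $(i,t)\notin F$,
\begin{align}
s_i(t)=1\ &\Longrightarrow\ u_i(t-1)>1-3\delta,\label{R1}\\
i\in S(t)\text{ and }u_i(t-1)\ge1-\delta\ &\Longrightarrow\ s_i(t)=1.\label{R2}
\end{align}
For $t\ge1$ this follows from $\theta=1-2\delta$. For $t\le0$, eq.~(\ref{R2}) is trivial and eq.~(\ref{R1}) follows from Lemma \ref{lem:forward}. The rest of this subsection is deterministic.

\subsubsection{Structure imposed by inhibition}
For $e=\sigma(b-a+q)\in E$, define the \emph{marks} $\ma(e)=(\sigma,a)$ and $\mb(e)=(\sigma,b)$. Offsets that agree in both marks form a \emph{class}. If $(i,t)$ and $(i+e,t-1)$ are spikes and $e\in E$, we call the latter a \emph{parent} of the former, and $e$ a \emph{parent offset}.

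A class has total weight $1/8+3/(2n)\le(1+\delta)/8$. Four classes therefore supply less than $9/16$, while $1-3\delta>5/8$. By eq.~(\ref{R1}), a spike that is not a fault has two properties. Its parent offsets occupy at least five classes, and no neuron at an inhibitory distance from it fired one step earlier.

Suppose that two neurons $o+e_1$ and $o+e_2$, with $o\in\Z^2$ and $e_1,e_2\in E$, fire at the same time without faults. Let $e$ be a parent offset of the first. The distance from this parent to the second neuron is $\|e+e_1-e_2\|\le R$, and it is not inhibitory. Applying (G3) to $e,e_1,-e_2$ gives
\begin{equation}
\begin{aligned}
\ma(e_1)\ne\ma(e_2)\ &\Longrightarrow\ \ma(e)\in\{\ma(-e_1),\ma(e_2)\},\\
\mb(e_1)\ne\mb(e_2)\ &\Longrightarrow\ \mb(e)\in\{\mb(-e_1),\mb(e_2)\}.
\end{aligned}\label{two}
\end{equation}
If a third neuron $o+e_3$, with $e_3\in E$, also fires without a fault, we can use eq.~(\ref{two}) twice:
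\begin{equation}
\ma(e_1),\ma(e_2),\ma(e_3)\text{ distinct}\ \Longrightarrow\ \ma(e)=\ma(-e_1),\quad\text{and likewise for }\mb.\label{three}
\end{equation}

We say that a spike of neuron $i$ \emph{acts in} $p+\sigma A$ if $i=p+\sigma a$ and all its parent offsets have $\ma=(\sigma,a)$. Its parents are then of the form $p+\sigma(b+q)$. It \emph{acts in} $p+\sigma B$ if $i=p+\sigma b$ and all its parent offsets have $\mb=(-\sigma,b)$. Its parents are then of the form $p+\sigma(a-q)$. Finally, $(p,\sigma,t)$ is a \emph{pulse} if
\[
\frac18\sum_{b\in B}y_{p+\sigma b}(t)>1-4\delta.
\]
By eq.~(\ref{depress}), $(p,\sigma,t)$ and $(p,\sigma,t-2)$ are never both pulses.

\begin{lemma}\label{lem:roles}
The following hold for spikes and pulses with no fault near them.
\begin{enumerate}
\item[(a)] Every spike acts in some $p+\sigma A$ or in some $p+\sigma B$.
\item[(b)] If a spike at time $t$ acts in $p+\sigma A$, then $(p,\sigma,t-1)$ is a pulse.
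\item[(c)] If a spike at time $t$ acts in $p+\sigma B$ and has the parent $p+\sigma(a-q)$, then $(p-\sigma q,\sigma,t-2)$ is a pulse.
\item[(d)] If $(p,\sigma,t)$ is a pulse, then every spike of $p+\sigma B$ at time $t$ acts in $p+\sigma B$. Moreover, $(p-\sigma q_k,\sigma,t-2)$ is a pulse for at least two values of $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that two parent offsets $e_1,e_2$ of a spike of $i$ differ in both marks. By eq.~(\ref{two}) with $o=i$, the parent offsets of the parent $i+e_1$ occupy at most four classes, which is impossible. So any two parent offsets share a mark.

If they do not all share $\ma$, take two with different $\ma$. These two share $\mb$. Any other parent offset differs in $\ma$ from one of them, and so has the same $\mb$. Thus all parent offsets share $\ma$ or all share $\mb$, which proves (a).

(b) The $24$ possible parents with $q\ne0$ supply at most $12/n\le\delta$. By eq.~(\ref{R1}), the group $p+\sigma B$ supplies more than $1-4\delta$.

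(c) The parent offsets share $\mb$ and occupy at least five classes, so they have at least five different marks $\ma$. The offset of the given parent has $\ma=(-\sigma,a)$. By eq.~(\ref{three}), all parent offsets of this parent have $\ma=(\sigma,a)$. It therefore acts in $(p-\sigma q)+\sigma A$, and (b) applies.

(d) Since $1-4\delta>1/2$, at least five neurons of $p+\sigma B$ fire. Fix any $a$ and write them as $o+\sigma(b-a)$, with $o=p+\sigma a$. Eq.~(\ref{three}) for $\mb$ gives the first assertion.

Take one of these spikes. By (c), a parent with $q=0$ would make $(p,\sigma,t-2)$ a pulse, which depression forbids. The parents with a single value $q=q_k$ supply at most $1/2<1-3\delta$. So at least two values of $k$ occur among the parents, and (c) gives the second assertion.
\end{proof}

\subsubsection{Removal of errors in two stages}
\begin{proposition}\label{prop:det}
There is a constant $C$, depending only on $A,B,Q,P$, such that $s_i(t)\ne s_i^*(t)$ implies $(i,t)\in F^{(C)}$.
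\end{proposition}
\begin{proof}
Call a pulse $(p,\sigma,t)$ \emph{regular} if $\sigma=\id$, $t=2\nu$ and $p\in\Gamma_\nu$. Call it \emph{stray} otherwise.

\emph{There are no stray pulses at times $t\le0$.} Let $(p,\sigma,t)$ be a pulse with $t\le0$, and let $i=p+\sigma b$ fire at time $t$. By Lemma \ref{lem:roles}(d), all its parent offsets have $\mb=(-\sigma,b)$. A spike of the wave at an odd time has parent offsets with eight different marks $\mb$. Hence $t=2\nu$, and $i=p'+b'$ with $b'\in B$ and $p'\in\Gamma_\nu\cup\Gamma_{\nu-1}$.

This spike has a parent offset with $\mb=(-\id,b')$, so $\sigma=\id$ and $p=p'$. If $p\in\Gamma_{\nu-1}$, then $(p,\id,t-2)$ is also a pulse by eqs.~(\ref{deficit}) and (\ref{rest}), which is impossible. The pulse is therefore regular.

\emph{First stage: stray activity.} Fix $\sigma$, and let $X^\sigma$ be the set of $(p,t)$ for which $(p,\sigma,t)$ is a stray pulse. Put $f_k=(\sigma q_k,2)$. These vectors are linearly independent because the $q_k$ are not collinear.

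By Lemma \ref{lem:roles}(d), a stray pulse with no fault near it has two predecessors that are pulses. They are stray, since a pulse with a regular predecessor is regular. By eq.~(\ref{near}) and Lemma \ref{lem:iterate}, there is a constant $C_1$ with $X^\sigma\subset F^{(C_1)}$ for all eight $\sigma$.

Now take a spike with no fault near it. Lemma \ref{lem:roles}(a)--(c) associates a nearby pulse with it. If this pulse is regular, then the spike is in $\Gamma_\nu+A$ at time $2\nu+1$, or in $\Gamma_{\nu-1}+Q+B=S(2\nu)$ at time $2\nu$, for some $\nu$. In both cases it is not stray. So every stray spike is near a fault or a stray pulse. By eq.~(\ref{near}), all stray spikes lie in some $F^{(C_2)}$.

\emph{Second stage: missing activity.} Call $(p,2\nu)$, with $p\in\Gamma_\nu$, a \emph{hole} if some neuron of $p+B$ is silent at time $2\nu$. There are no holes at times $t\le0$. Put $f_k=(q_k,2)$.

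Suppose that there is no fault or stray spike near $(p,2\nu)$, and that two of its predecessors are not holes. By Lemma \ref{lem:forward}(a) and eq.~(\ref{R2}), the two corresponding groups $p-q_k+A$ fire completely at time $2\nu-1$. By Lemma \ref{lem:forward}(c) and eq.~(\ref{R2}), $(p,2\nu)$ is not a hole.

Thus each hole is near $F^{(C_2)}$ or has at least two predecessors that are holes. By eq.~(\ref{near}) and Lemma \ref{lem:iterate}, all holes lie in some $F^{(C_3)}$.

Finally, let $i\in S(t)$ be silent at time $t$. By Lemma \ref{lem:forward}(a), (b) and eq.~(\ref{R2}), there is a hole, a fault or a stray spike near $(i,t)$. One more use of eq.~(\ref{near}) completes the proof.
\end{proof}

\subsection{Results}
\begin{theorem}\label{thm}
Let $0<U<1$ and $\tau>1$, and let $P\ge3$ be any integer with $\lambda^P\le\delta$. Consider the network on $\Z^2$ with the common threshold and the finite-range, distance-dependent weights of eq.~(\ref{weights}). The pattern $s^*$ of eq.~(\ref{wave}) is periodic in space and time, satisfies $s^*_{i+q_1}(t+2)=s^*_i(t)$, and has least temporal period greater than $P$. There are $c,\beta_0>0$ such that, for every $\beta\ge\beta_0$, the network started from $(s^*(0),x^*(0))$ has the following properties.
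\begin{enumerate}
\item[(a)] For all $i\in\Z^2$ and all $t\ge0$,
\[
\Prob[s_i(t)\ne s_i^*(t)]\le e^{-c\beta}.
\]
\item[(b)] On a torus of $N=\ell^2$ neurons, with $\ell>2R$ and $\ell\Z^2\subset\Gamma_0$, the same probability is at most $e^{-c\beta}+te^{-\sqrt N}$.
\end{enumerate}
Both bounds remain true if terms $\zeta_i(t)$ with $|\zeta_i(t)|\le\delta/2$ are added to the fields. They also hold with $(s^*,x^*)$ replaced by any image of the wave under a lattice symmetry, or by the silent state $s\equiv0$, $x\equiv1$.
\end{theorem}
\begin{proof}
Combine Proposition \ref{prop:det} with Lemma \ref{lem:count}, taking $\varepsilon=2e^{-\beta\delta}$. For $c=\delta/(4C)$ and large $\beta$, we have $\eta\le e^{-16}$ and $2\eta\le e^{-c\beta}$. This proves (a).

For (b), extend the noise on the torus periodically to $\Z^2$, and set it to zero after time $t$. This does not change the state at time $t$. Proposition \ref{prop:det} holds for every realization of the noise, so Lemma \ref{lem:count}(b) applies.

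The terms $\zeta_i(t)$ were allowed throughout, and the statement about images follows from the symmetry of the weights. For the silent state, regard every spike and every pulse as stray, and use only the first stage of Proposition \ref{prop:det}.
\end{proof}

\subsubsection{Macroscopic oscillation and robustness}
When $\zeta=0$, the firing rate $m_i(t)$ is $\Gamma_0$-periodic in $i$. Each of its normalized Fourier components stays within $e^{-c\beta}$ of the corresponding component of $s^*(t)$. At wave vector $k$, the latter is multiplied by $e^{-\mathrm{i}k\cdot q_1}$ every two steps. Since $S(3)\ne S(1)$, this factor differs from $1$ for some nonzero component. At low noise, the analogue of the order parameter $\hat m_1$ of \cite{Igarashi} therefore rotates without damping or loss of phase.

The terms $\zeta_i(t)$ cover small changes of the input. They also cover changes of the weights with small absolute row sums, whether or not these respect any symmetry. Small changes of $U$ and $\tau$ are covered as well: eq.~(\ref{syn}) is a contraction, so for a given spike train they change $x_i(t)$ by a uniformly small amount. Hence the wave and the silent state coexist on an open set of parameters.

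\subsubsection{High noise level}
The same network, with $\zeta=0$, forgets its initial state when $\beta$ is small. Drive two copies with the same $\xi$. Let $d_s(t)$ and $d_x(t)$ be the suprema over $i$ of the mean absolute differences of $s_i(t)$ and $x_i(t)$. With $W=\sum_j|w(\|j\|)|$ and $\kappa=\max(\lambda,|\lambda-U|)<1$, eqs.~(\ref{update}) and (\ref{syn}) give
\[
d_s(t+1)\le\tfrac12\beta W\bigl(d_s(t)+d_x(t)\bigr),\qquad d_x(t+1)\le Ud_s(t)+\kappa d_x(t).
\]
For small $\beta$ this linear system has spectral radius less than one. Comparing a trajectory with its own time shifts then shows that $m_i(t)$ converges. The network thus passes from a stationary phase to an oscillatory one as the noise is lowered.

\subsection{Summary}
Away from faults, inhibition forces each spike to belong to a congruent copy of $A$ or $B$. Depression prevents a copy of $B$ from sustaining itself through its own copy of $A$. Every pulse therefore needs two of its three predecessors, whatever its position, phase and orientation. Each copy of the wave carries its own set of three directions, so a finite piece of any wrong copy shrinks by itself. The correct wave then only has to fill holes, and never has to displace its mirror image.

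\section{Conclusion}
For every $0<U<1$ and $\tau>1$, we have constructed a planar network of identical stochastic neurons, with isotropic finite-range connections, that sustains a traveling wave forever at low noise. Proposition \ref{prop:static} excludes this when depression is absent. Oscillation caused by synaptic depression, which \cite{Igarashi} found in the mean field limit, can thus be a true phase of a network with finite connectivity.

The result is an existence theorem. The weights are designed and depend on $U$ and $\tau$, their range is very large, and we use a constant input that is absent from \cite{Igarashi}. We have not shown that the wave emerges from a random initial state. Our proof also leaves open whether undamped waves occur for a smooth finite-range Mexican hat, for distance-dependent weights in one dimension, or under asynchronous updating.

\section{Appendix: Choice of the distances}
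We prove Lemma \ref{lem:geom} by a random choice. Let $M$ be a large integer. Implied constants may depend on $n$ and $P$, but not on $M$. Draw $n+12$ independent uniform points from $\{-M,\dots,M\}^2$: $n$ points $a$, eight points $b'$, and four points $q'_0,\dots,q'_3$. Put $b=b'+q_0'$ and $q_k=q_k'-q_0'$. Then $q_0=0$ and $b-a+q_k=b'-a+q_k'$.

\emph{Primes.} Let $\chi(a,b',q')$ be the indicator that $\|b'-a+q'\|^2$ is an odd prime. By Fermat's two-square theorem and the prime number theorem for primes $\equiv1\pmod4$, at least a constant times $M^2/\log M$ vectors of norm at most $M$ have odd prime squared norm. The vector $b'-a+q'$ equals each of them with probability at least a constant times $M^{-2}$. Hence $\mathbb E\chi\ge c_3/\log M$ for some $c_3>0$.

Apply Jensen's inequality successively to the three families of points, as in the counting of complete multipartite hypergraphs \cite{Erdos}:
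\[
\mathbb E\prod_{a,b',q'}\chi\ \ge\ \Bigl(\mathbb E\prod_{b',q'}\chi\Bigr)^{n}\ \ge\ \Bigl(\mathbb E\prod_{q'}\chi\Bigr)^{8n}\ \ge\ (\mathbb E\chi)^{32n}.
\]
So all $32n$ squared norms are odd primes with probability at least $(c_3/\log M)^{32n}$. It remains to show that the other requirements fail with probability $O(M^{-1/8})$.

\emph{The lattice.} Let $\Delta=|\det(q_2-q_1,q_3-q_1)|$. If $\Delta<M^{7/4}$, then either $\|q_2-q_1\|<M^{7/8}$, or $q_3'$ lies within distance $M^{7/8}$ of the line through $q_1'$ and $q_2'$. This has probability $O(M^{-1/8})$.

Suppose that $\Delta\ge M^{7/4}$, so that the $q_k$ are not collinear. By Cramer's rule, a vector
\[
\gamma=n_2(q_2-q_1)+n_3(q_3-q_1)\in\Gamma_0
\]
of length $O(M)$ has $|n_2|,|n_3|=O(M^{1/4})$. Only such vectors can take part in a violation of (G2) or (G3). We may thus restrict $(n_2,n_3)$ to a fixed list of $O(M^{1/2})$ pairs.

\emph{Coincidences.} Regard the coordinates of the points $a$, $b$, $q_1,q_2,q_3$ as indeterminates. Any remaining failure, including a repetition among the points of $A$ and $B$, makes one of the following $O(M^{1/2})$ quadratic polynomials vanish. We check that none is identically zero.

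\begin{enumerate}
\item The difference of two expressions $\|b-a+q\|^2$ with different triples $(a,b,q)$. The two expressions involve different sets of indeterminates.

\item The polynomial $\|d-d'+\nu q_1+\gamma\|^2$, where $d,d'$ are among the $n+8$ labeled points $a,b$, $|\nu|\le P$, and either the labels differ or $\nu\ne0$. In the first case $d-d'$ does not cancel. In the second, the coefficients of $q_1,q_2,q_3$ sum to $\nu\ne0$.

\item The polynomial $\|e_1+e_2+e_3\|^2-\|z\|^2$, where $z=0$ or $z=b-a+\nu q_1+\gamma$ with $|\nu|\le1$, and the conclusion of (G3) fails. Suppose that it fails for the $a_l$; the case of the $b_l$ is identical. Consider the sum of the coefficients of the squares of the coordinates of all the points $a$. For $\|z\|^2$ this sum is $0$ or $2$. For $\|e_1+e_2+e_3\|^2$ it is
\[
\sum_{l,l':\ a_l=a_{l'}}\mathrm{tr}(\sigma_l^{\mathsf T}\sigma_{l'}).
\]
For $\sigma,\sigma'\in\Sigma$, the trace of $\sigma^{\mathsf T}\sigma'$ is $2$ if $\sigma'=\sigma$, $-2$ if $\sigma'=-\sigma$, and $0$ otherwise. By assumption no term is negative, so the sum is at least $6$.
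\end{enumerate}

The linear map from the sampled coordinates to these indeterminates is onto. The polynomials are therefore also nonzero as polynomials in the sampled coordinates. By the Schwartz--Zippel lemma, each vanishes with probability at most $2/(2M+1)$. Their total contribution is $O(M^{-1/2})$.

For large $M$, the probability $(c_3/\log M)^{32n}$ exceeds the total failure probability $O(M^{-1/8})$. A choice satisfying (G1)--(G3) therefore exists. \qed

\end{document}
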